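\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\begin{document}

\begin{center}
{\Large\textbf{The worst-case mixing time of\\ population-based Markov chain Monte Carlo}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jasra, Stephens \& Holmes (2007) proved that a population of $N$ Markov chains, coupled by exchange moves, is uniformly ergodic if one chain is uniformly ergodic and its target dominates the others up to a factor $\varrho$. They left open how convergence depends on $N$. We answer this for the total variation mixing time from the worst starting point, when mutation and exchange are equally likely and the pair to be exchanged is uniform. If the dominating target is sampled exactly, the largest possible mixing time is $\varrho^{(1+o(1))(N-1)}$ as $\varrho\to\infty$, uniformly in $N\geq3$, and is $e^{\Theta(N)}$ for each fixed $\varrho>1$. The lower bound uses tempered targets on a finite set and specially designed reversible kernels, which would mix in $O(N^2\varrho\log N)$ steps without the exchanges. Such examples need an extremely wide temperature ladder. For tempered targets with an exact hottest chain, we prove a bound that is polynomial in $N$, $\varrho$ and the logarithm of the spread of the ladder, whatever the other kernels and the starting point.\\
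\noindent\emph{Some key words}: Exchange move, Mixing time, Parallel tempering, Relative entropy, Uniform ergodicity
\end{abstract}

\section{Introduction}

A common way to sample a multimodal distribution $\pi_1$ is to run $N$ Markov chains side by side, with targets $\pi_1,\dots,\pi_N$ of decreasing difficulty, and to let pairs of chains exchange states. This is parallel tempering (Geyer, 1991), the simplest form of population-based Markov chain Monte Carlo (MCMC).

Jasra, Stephens \& Holmes (2007), henceforth JSH, gave a guarantee that asks almost nothing of the difficult chains. Suppose that the kernels are irreducible and aperiodic, that the $N$th is uniformly ergodic, that $\pi_i\leq\varrho\pi_N$ for all $i$, and that every pair can be selected for exchange. Their Theorem 1 states that the whole population is then uniformly ergodic.

The minorization constant in their proof deteriorates exponentially as $N$ grows. In Section 4.3 of the arXiv version, JSH report difficulty in improving on $N=2$, suggest that the spectral gap may be more informative, and leave the behaviour for large $N$ open. One might expect the deterioration to be an artefact, since the proof requires all the chains to be renewed at about the same time. We show that it is real, and we identify its exponent.

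\subsection{Convergence of Population-based MCMC}

Most quantitative work concerns the spectral gap. Lower bounds are given by Madras \& Zheng (2003), Woodard et al.~(2009a), Lee \& Shen (2023) and Rudzis (2026). Slowly mixing examples are given by Bhatnagar \& Randall (2004) and Woodard et al.~(2009b). Those examples rest on bottlenecks, which cannot be severe when $\varrho$ is moderate and $\pi_N$ is sampled exactly. On the other hand, a spectral gap alone gives no bound that is uniform in the starting point. Surjanovic et al.~(2024) obtain uniform bounds for the chain of interest, polynomial in $N$, by assuming that each local update draws the energy afresh from its stationary law. To our knowledge, the size of the mixing time under the hypotheses of JSH has not been determined.

Holroyd (2011) showed in other settings that extra updates can delay mixing. Our construction also borrows three ideas from the theory of computation. An energy gradient can drive a reversible chain through a computation (Bennett, 1982). Anonymous agents can compute through random pairwise meetings (Angluin et al., 2006). Finally, noise makes the relative entropy of a reversible circuit decay geometrically, and an initial supply that is exponential in the running time can pay for this (Aharonov et al., 1996). The extra difficulty here is that every state is eventually discarded, and its replacement can learn about the others only through accepted exchanges.

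\subsection{Contribution and Structure of Paper}

We study the kernel of JSH with equal weights on mutation and exchange, and with uniformly chosen pairs. When $\pi_N$ is sampled exactly, we show that each additional chain can cost a factor of about $\varrho$ in the mixing time, and no more. The mixing time can be exponential in $N$ even when all the targets are close in total variation and each chain mixes quickly by itself. For tempered targets with an exact hottest chain, we also show that this cannot happen on an ordinary temperature ladder.

Section 2 states the results, Section 3 constructs the example, and Section 4 discusses what remains open. The example is analysed in Appendix 1 and the upper bounds are proved in Appendix 2.

\subsection{Notation}

Throughout, $N\geq3$ and $n=N-1$. The state space $E$ is standard Borel, and each $\pi_i$ has a strictly positive density, also written $\pi_i$, with respect to a $\sigma$-finite measure $\lambda$. We put $\pi^*=\pi_1\otimes\cdots\otimes\pi_N$ and $w_i=\pi_i/\pi_N$, and call the index $i$ a \emph{level}. The targets are \emph{tempered} if $\pi_i\propto\pi^{\zeta_i}$ with $1=\zeta_1>\dots>\zeta_N\geq0$. Taking $\lambda$ to be a prior, this includes tempering of the likelihood alone.

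We write $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$, and $H(\nu)$ for the relative entropy of $\nu$ with respect to $\pi^*$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

\section{Mixing of the Population Kernel}

\subsection{The Population Kernel}

Let $K_i$ be a Markov kernel that leaves $\pi_i$ invariant. The \emph{mutation} kernel is $K_M=K_1\otimes\cdots\otimes K_N$. The \emph{exchange} kernel $K_E$ picks a pair $i<l$ uniformly and swaps $x_i$ and $x_l$ with probability
\[
\min\bigg\{1,\frac{\pi_i(x_l)\pi_l(x_i)}{\pi_i(x_i)\pi_l(x_l)}\bigg\}.
\]
The population $X_t=(X_{t,1},\dots,X_{t,N})$ has kernel $P=\frac12K_M+\frac12K_E$ and mixing time
\[
\tmix=\min\Big\{t:\sup_{x\in E^N}\|P^t(x,\cdot)-\pi^*\|_{TV}\leq\tfrac14\Big\}.
\]
We use the following quantitative form of the hypotheses of JSH:
\begin{equation}
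\pi_i(x)\leq\varrho\,\pi_N(x),\qquad K_N(x,\cdot)\geq\epsilon\,\pi_N(\cdot)\qquad\text{for all }i\text{ and }x.\tag{A}
\end{equation}
The most favourable case is $\epsilon=1$, in which $\pi_N$ is sampled exactly.

\subsection{Main Results}

\begin{thm}\label{lower}
For every $N\geq3$ and $\varrho>1$ there are a finite set $E$, tempered targets with $\zeta_N>0$, reversible kernels $K_i$ and a point $x^*\in E$ with the following properties.
\begin{enumerate}
\item[(i)] Condition (A) holds with $\epsilon=1$.
\item[(ii)] $K_i(x,\cdot)\geq\pi_i(\cdot)/(N^2\varrho)$ for all $i$ and $x$.
\item[(iii)] If all chains start at $x^*$, then the law of $X_{t,1}$ is at total variation distance at least $9/10$ from $\pi_1$ for every
\[
t\leq T_0:=\max\bigg\{\frac1N\,e^{c(1-1/\varrho)N},\ \Big(\frac{c\varrho}{\log^2(e\varrho)}\Big)^{N-1}\bigg\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}The construction is in Section 3 and its analysis in Appendix 1.\end{proof}

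\noindent\emph{Remark} 1. By (ii), $\|K_M^t(x,\cdot)-\pi^*\|_{TV}\leq Ne^{-t/(N^2\varrho)}$. The exchanges therefore cause the slow convergence, and by (iii) they slow down the chain of interest itself. This happens even for $\varrho=1.01$, when every target is within $0.01$ of $\pi_N$ in total variation.\\

\noindent\emph{Remark} 2. A minorization $P^{t}(x,\cdot)\geq\epsilon'\nu(\cdot)$ for all $x$ gives $\tmix\leq3t/\epsilon'$. Hence no proof of the theorem of JSH can produce a pair $(t,\epsilon')$ that depends only on $(N,\varrho,\epsilon)$ and has $t/\epsilon'<T_0/3$.

\begin{thm}\label{upper}
Under (A), $\tmix\leq(C\varrho/\epsilon^2)^{N-1}$.
\end{thm}

\begin{proof}This is proved in Appendix 2.\end{proof}

\noindent\emph{Remark} 3. Renewing the chains one after another, in the manner of JSH, gives $(CN\varrho/\epsilon^2)^{N-1}$. Theorem \ref{upper} removes the factor $N^{N-1}$, which is needed to match Theorem \ref{lower} for large $N$. It does not require reversibility.\\

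The two theorems combine as follows.

\begin{cor}
Let $T^*(N,\varrho)$ be the supremum of $\tmix$ under (A) with $\epsilon=1$. Then
\[
\frac{\log T^*(N,\varrho)}{(N-1)\log\varrho}\longrightarrow1\qquad\text{as }\varrho\to\infty,\text{ uniformly in }N\geq3.
\]
For each fixed $\varrho>1$, $\log T^*(N,\varrho)=\Theta(N)$ as $N\to\infty$.
\end{cor}

\subsection{Impact of the Starting Point and the Ladder}

The next estimate follows routinely from the mutation--exchange--mutation device of JSH. It is used in both of our upper bounds.

\begin{prop}\label{entropy}
Under (A), $H(\nu P^t)\leq\exp\{-\epsilon^2\lfloor t/3\rfloor/(4N^2\varrho)\}H(\nu)$ for every probability measure $\nu$ on $E^N$.
\end{prop}

Thus the starting point in Theorem \ref{lower} has to be extremely improbable under $\pi^*$. For tempered targets, the ladder also has to be extreme. Define its \emph{spread} as
\[
R=\frac{\zeta_1-\zeta_N}{\zeta_{N-1}-\zeta_N}.
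\]

\begin{thm}\label{ladder}
If the targets are tempered and (A) holds with $\epsilon=1$, then
\[
\tmix\leq CN^6\varrho^3(\log N)^2\log(2R).
\]
\end{thm}

\begin{proof}Appendix 2 contains the proofs of Proposition \ref{entropy} and of this theorem.\end{proof}

\noindent\emph{Remark} 4. An equally spaced ladder has $R=N-1$, and a geometric ladder with fixed ratio has $\log R=O(N)$. In these cases Theorem \ref{ladder} is polynomial in $N$ and $\varrho$, for every starting point and all invariant kernels $K_1,\dots,K_n$. We have not optimized the powers. By Theorem \ref{lower}, some dependence on the ladder is unavoidable.

\section{Example: A Population that Keeps Time}

Think of the $N$ states as \emph{particles}, which exchanges move between levels. A particle that starts with high energy can give some of it to another particle during an exchange. If it does so before being discarded at level $N$, the population stays out of equilibrium.

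By Proposition \ref{entropy}, however, the available energy decays geometrically. A new particle that asks for too much has its exchange rejected, and one that asks for too little soon runs out. It therefore needs to know the time. In our example, \emph{teachers} know the time and \emph{pupils} find it by binary search, with accepted exchanges as the answers. A pupil that knows the time asks for the right amount of energy and becomes a teacher.

\subsection{States}

Fix an integer $T\geq1$. The clock will count mutations downwards from $3T$. For $s\in\{T,\dots,3T\}$ put
\[
u(s)=\begin{cases}3^s&s\equiv0\pmod 3,\\ s&s\equiv1\pmod3,\\ 3T-s&s\equiv2\pmod3.\end{cases}
\]
Note that $0\leq u(s)\leq3^s$.

A \emph{list} is a non-empty set $I\subseteq\{T,\dots,3T\}$ lying in one residue class modulo 3. If $|I|\geq2$, let $I^-$ consist of its $\lfloor|I|/2\rfloor$ smallest elements and let $I^+=I\setminus I^-$. Define
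\[
\beta(I)=\begin{cases}3^s&\text{if }I=\{s\}\text{ and }s\equiv0,\\ \min I^+&\text{if }|I|\geq2\text{ and the residue is }1,\\ 3T-\max I^-&\text{if }|I|\geq2\text{ and the residue is }2,\\ 0&\text{otherwise.}\end{cases}
\]
Write $I-1=\{s-1:s\in I\}$ and $I_0=\{s:2T\leq s\leq3T,\ s\equiv0\}$, so that $|I_0|\leq T$.

The set $E$ consists of a state $\dagger$ and the states below, each of which has a \emph{reserve} $B$ and a \emph{bid} $U$.
\begin{center}
\begin{tabular}{lcc}
State&$B$&$U$\\\hline
$o$&$0$&$0$\\
$o'$&$0$&$3T+1$\\
pupil $(I,q)$, with $I$ a list and $q\in\{0,\beta(I)\}$&$\max I$&$q$\\
teacher $[s,q]$, with $T\leq s\leq3T$ and $q\in\{0,u(s)\}$&$3^s$&$q$
\end{tabular}
\end{center}
The starting point is $x^*=[3T,0]$.

\subsection{Targets}

Call the levels $i\leq\lfloor n/2\rfloor$ \emph{cold} and the other levels $i\leq n$ \emph{warm}. There are at least $N/4$ of each kind. Put
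\[
\theta=\frac{\varrho-1}{2\varrho}\leq\frac12,\qquad\gamma=\frac2{\varrho+1}<1,\qquad\omega=\frac1{N^2\varrho},
\]
and let $\Lambda$ be a large number, to be chosen last.

Define a probability measure $\lambda$ by $\lambda(o)=(1-\theta)\gamma=1/\varrho$, $\lambda(o')=\theta\gamma$, and $\lambda(x)=e^{-\Lambda B(x)}$ for pupils and teachers, with the remaining mass at $\dagger$. Set $U(\dagger)=\Lambda^2$. The target $\pi_i$ has $\lambda$-density proportional to $e^{-\zeta_i\Lambda U}$, where
\[
\zeta_i=1-(i-1)\Lambda^{-4}\ \ (i\text{ cold}),\qquad\zeta_i=\Lambda^{-2}-i\Lambda^{-4}\ \ (i\text{ warm}),\qquad\zeta_N=\Lambda^{-4}.
\]
Since $U\geq0$ and $U(o)=0$, every normalizing constant lies in $[1/\varrho,1]$. Hence $\pi_i\leq\varrho\pi_N$.

\subsection{Mutation Moves}

The \emph{cold rule} is the map
\begin{align*}
o'&\mapsto(I_0-1,0),\\
(\{s\},q)&\mapsto[s-1,u(s-1)]&&\text{if }q>0,\\
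(I,q)&\mapsto(\{s\in I:u(s)\geq q\}-1,\,0)&&\text{for all other pupils},\\
[s,q]&\mapsto[s-1,u(s-1)].
\end{align*}
The set $\{s\in I:u(s)\geq q\}$ is one of $I$, $I^+$ and $I^-$, so it is not empty.

The \emph{warm rule} is random:
\begin{align*}
o,\ o'&\mapsto o'\text{ with probability }\theta,\text{ and }o\text{ otherwise},\\
(I,q)&\mapsto(I-1,\beta(I-1))\text{ with probability }\theta,\text{ and }(I-1,0)\text{ otherwise},\\
[s,q]&\mapsto[s-1,0].
\end{align*}
Each rule fixes any state that it does not mention, and any state for which it would produce a clock value below $T$.

For $i\leq n$, the kernel $K_i$ \emph{refreshes} the state with probability $\omega$, replacing it by a draw from $\pi_i$. Otherwise it makes a Metropolis--Hastings move for $\pi_i$. The proposal follows the rule for level $i$ with probability $1-1/\Lambda$, and is uniform on $E$ with probability $1/\Lambda$. The kernel $K_N$ always refreshes. These kernels are reversible, and (i) and (ii) of Theorem \ref{lower} hold.

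\subsection{The Limiting Algorithm}

\begin{lem}\label{limit}
As $\Lambda\to\infty$, the transition probabilities from any configuration with no $\dagger$ below level $N$ converge to those of the following chain.
\begin{enumerate}
\item A refresh gives $o$ at a cold level. At a warm level it gives $o'$ with probability $\theta$ and $o$ otherwise. At level $N$ it gives $\dagger$ with probability $1-\gamma$, and otherwise acts as at a warm level.
\item In a mutation, each state that is not refreshed follows the rule for its level.
\item An exchange involving $\dagger$ is rejected. Otherwise, an exchange between a cold and a non-cold level is accepted exactly when the bid at the cold level is at least the other bid. All remaining exchanges are accepted.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1 follows from the form of $\pi_i$, because $B\geq1$ for pupils and teachers. Part 3 follows from the exchange ratio $\exp[\Lambda(\zeta_i-\zeta_l)\{U(x_i)-U(x_l)\}]$.

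For part 2, each change made by the cold rule lowers $B+U$ by at least one; for moves that end at a teacher, use $3^{s-1}+u(s-1)<3^s$. Each change made to a pupil or teacher by the warm rule lowers $B$ by at least one. The reverse proposal has probability at least $1/(\Lambda|E|)$, so these Hastings ratios tend to infinity. For warm moves between $o$ and $o'$ the ratio tends to one.
\end{proof}

The limiting chain never places $\dagger$ below level $N$. As $E$ is finite, the law of $(X_0,\dots,X_T)$ converges to its law under this chain. Also $\pi_1(\{o\})\to1$. To prove (iii) up to time $T$, it is therefore enough to show that in the limiting chain
\begin{equation}\label{goal}
\Prb(X_{t,1}\text{ is not a teacher})\leq3/100\qquad(0\leq t\leq T).
\end{equation}

\section{Discussion}

One rapidly mixing, dominating chain makes a population uniformly ergodic, but the time needed to forget the start can grow exponentially with the population size. Relative entropy contracts quickly throughout our example, so a contraction rate alone does not reveal this. The example uses designed kernels, an extreme start and an extreme ladder. It marks the limit of what the hypotheses of JSH can give, and Theorem \ref{ladder} supplies an extra hypothesis that restores polynomial dependence on $N$.

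Our bounds on $T^*$ differ by a factor of order $\log^2\varrho$ per chain for large $\varrho$, and we do not know whether this can be removed. We have also treated only uniformly chosen pairs. It would be interesting to know the worst case when exchanges are restricted to adjacent temperatures.

\subsection*{Appendix 1: Proof of the Lower Bound}

We work with the limiting chain up to time $T$. A refresh destroys a particle, and a new one is born in its place. Let $s_t\in\{2T,\dots,3T\}$ be $3T$ minus the number of mutations up to time $t$.

\begin{lem}\label{sound}
At every time $t\leq T$, all teachers have clock $s_t$, all pupils have $s_t\in I$ and $\min I\geq s_t-T$, and all bids at cold levels are at most $u(s_t)$.
\end{lem}

\begin{proof}
This holds initially. An exchange changes no particle's state and cannot raise the largest cold bid.

Consider a mutation at clock value $s$. A cold pupil $(I,q)$ has $q\leq u(s)$, so $s$ stays in its list, which is then shifted with the clock. If $o'$ is at a cold level, then $u(s)\geq3T+1$. This forces $s\equiv0$, so $s\in I_0$, and $\min I_0\geq2T\geq s-T$. A pupil that becomes a teacher has list $\{s\}$ and receives the clock $s-1$. All other surviving lists and clocks are shifted by one. Finally, every cold bid after the mutation is $0$ or $u(s-1)$.
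\end{proof}

In particular, the exception for clock values below $T$ is never used.

Give a teacher \emph{deficit} $0$, a pupil deficit $1+\lceil\log_2|I|\rceil$, and the states $o,o'$ deficit $d_0=2+\lceil\log_2T\rceil$. The deficit of a particle never increases. A \emph{round} is a run of $15N$ steps ending by time $T$.

\begin{lem}\label{progress}
Suppose that a round starts with at least $m$ teachers below level $N$, and let $y$ be a particle of positive deficit. Conditionally on the past, $y$ is destroyed or its deficit decreases during the round with probability at least $a=c_0\theta m/N$.
\end{lem}

\begin{proof}
If $y$ is at level $N$, the next step destroys it with probability $1/2$. Otherwise fix a teacher $x$ below level $N$. Split the round into three phases, each made of $N$ slots of five steps.

A slot is \emph{quiet} if neither $x$ nor $y$ is refreshed or proposed for exchange in it. While both are below level $N$, this has conditional probability at least $(1-2/N-\omega)^5\geq e^{-25/N}$. A slot is \emph{active} if it consists of $j$ mutations, one exchange proposal and $4-j$ mutations, with $j\in\{1,2,3\}$, and neither $x$ nor $y$ is refreshed. For given $j$ and a given pair of levels, this has conditional probability at least $c/N^2$. Let $A_x$ be the event that the phases go as follows.

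\emph{Phase 1.} If $y$ is warm, all slots are quiet. Otherwise one slot is active, with $j=1$, and exchanges $y$ with a warm particle of bid $0$; the other slots are quiet. There are $N$ choices of slot and at least $N/4$ warm levels. After a mutation, a given warm level has bid $0$ with probability at least $1/2$. So this phase has probability at least $c$, and it leaves $y$ warm.

\emph{Phase 2.} If $x$ is cold, all slots are quiet. Otherwise one slot is active, with $j=1$, and exchanges $x$ with a cold particle; the other slots are quiet. The exchange is accepted because $x$ bids $0$ after a warm mutation. This phase has probability at least $c$, and it leaves $x$ cold and $y$ warm.

\emph{Phase 3.} One slot is active and proposes the pair $x,y$; the other slots are quiet. If $y$ has already become a teacher, we ask nothing more. Otherwise choose $j$ so that, at the proposal, the clock $s$ has residue
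\begin{itemize}
\item $0$, if $y$ is $o$, $o'$ or a pupil with $|I|=1$;
\item $1$, if $|I|\geq2$ and the clock lies in $I^+$;
\item $2$, if $|I|\geq2$ and the clock lies in $I^-$.
\end{itemize}
Warm mutations shift the list together with the clock, so they do not change which case applies. We also ask that the $j$th mutation give $y$ the state $o'$ or the bid $\beta(I)$, as appropriate, which has probability $\theta$. This phase has probability at least $c\theta/N$.

At that proposal $x$ bids $u(s)$, which in each case is at least the bid of $y$. For $o'$ we use $3^s\geq3^{2T}\geq3T+1$. So $y$ moves to a cold level. The next mutation turns $o'$ into a pupil, or halves the list of $y$, or makes $y$ a teacher. In each case the deficit decreases.

Thus $\Prb(A_x)\geq c\theta/N$. The events $A_x$ are disjoint, since on $A_x$ the only partner proposed for $y$ in Phase 3 is $x$. Summing over $m$ teachers gives the result.
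\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We show that the teachers can die out only if many particles are replaced in a short time. Fix an integer $1\leq m\leq N/2$, and put
\[
k=\Big\lceil\frac2a\log(800NT^2)\Big\rceil,\qquad D=15Nk\leq\frac{CN^2\log(NT)}{\theta m}.
\]

\emph{Old particles are teachers.} Consider a particle born as $o$ or $o'$ at a time $t_0\leq T-D$. Call it \emph{slow} if it is alive and not a teacher at time $t_0+D$, although each of the $k$ intervening rounds began with at least $m$ teachers below level $N$.

Count a round as a success if the event in Lemma \ref{progress} occurs, or if the hypotheses of that lemma fail at its start. The number of successes stochastically dominates a $\mathrm{Bin}(k,a)$ variable, and a slow particle has fewer than $d_0$ successes. This has probability at most
\[
2^{d_0}(1-a/2)^k\leq8Te^{-ak/2}.
\]
There are at most $NT$ possible times and levels of birth. Hence a slow particle exists with probability at most $1/100$.

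Let $t^*$ be the first time at which fewer than $m$ teachers are below level $N$. If no particle is slow and $t\leq\min(t^*,T)$, then every non-teacher below level $N$ at time $t$ was born in $(t-D,t]$.

\emph{Few particles are young.} For $i\leq n$, call $(t,i)$ an \emph{arrival} if step $t$ refreshes level $i$. Call $(t,N)$ an arrival if step $t$ draws $o$ or $o'$ at level $N$, and level $N$ is proposed for exchange before the next mutation. Every particle born after time $0$ that is ever below level $N$ has its own arrival.

Put $q_i=\omega$ for $i\leq n$ and $q_N=2\gamma/N$. Any given distinct pairs $(t,i)$ are all arrivals with probability at most the product of their $q_i$. Indeed, the refresh coins and the draws are independent of each other and of the sequence of move types and proposed pairs. After a mutation, level $N$ is proposed before the next mutation with probability $2/(N+2)$, and this is decided before any later birth.

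Over $D$ consecutive steps the $q_i$ sum to at most $N\eta$, where $\eta=5D/(N^2\varrho)$. Such a window therefore contains at most $N\eta$ arrivals on average. It contains at least $j=N-m\geq N/2$ arrivals with probability at most $(N\eta)^j/j!\leq(2e\eta)^{j}$.

\emph{The first level.} At time $t^*$ there are at least $N-m$ non-teachers below level $N$. So, outside an event of probability $1/100+T(2e\eta)^{N-m}$, no particle is slow and $t^*>T$. The limiting chain and its start are symmetric in the cold levels, of which there are at least $N/4$. It follows that for $t\leq T$,
\begin{align*}
\Prb(X_{t,1}\text{ is not a teacher})&\leq\frac1{100}+T(2e\eta)^{N-m}+4\eta\\
&\leq\frac1{100}+T\delta^{N-m}+\delta,\qquad\delta:=\frac{C_1\log(NT)}{\theta m\varrho},
\end{align*}
where we may take $C_1\geq1$.

\emph{First choice of parameters.} Take $m=\lfloor N/2\rfloor\geq N/3$ and
\[
T=\big\lfloor N^{-1}\exp\{\theta N/(300C_1)\}\big\rfloor.
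\]
If $T\geq1$, then $\delta\leq1/100$ and $T\delta^{N-m}\leq e^{N/2}10^{-N}\leq1/100$. So (\ref{goal}) holds.

\emph{Second choice of parameters.} Let $\varrho\geq\varrho_0$, a large absolute constant, so that $\theta\geq1/4$. Take $m=\lceil n/\log\varrho\rceil\leq N/2$ and
\[
\delta_0=\frac{8C_1\log^2\varrho}{\varrho}\in\Big[\frac1\varrho,\frac1{100}\Big],\qquad T=\lfloor(10e\delta_0)^{-n}\rfloor.
\]
Then $1\leq T\leq\varrho^n$, so $\log(NT)\leq2n\log\varrho$ and $\delta\leq\delta_0$. Since $N-m\geq n-n/\log\varrho$,
\[
T\delta^{N-m}\leq T\delta_0^n\varrho^{n/\log\varrho}=T(e\delta_0)^n\leq10^{-n}\leq1/100.
\]
So (\ref{goal}) holds again.

Use whichever available choice gives the larger $T$, and then take $\Lambda$ large. For a small enough constant $c$ this gives (iii), because the second term of $T_0$ is then below one whenever $\varrho<\varrho_0$. If $T_0<1$, then (iii) concerns only $t=0$, and the example with $T=1$ will do.
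\end{proof}

\subsection*{Appendix 2: Proofs of the Upper Bounds}

Put $r=\varrho/\epsilon^2$. Write $K_N=\epsilon\pi_N+(1-\epsilon)K_N'$, where $K_N'$ preserves $\pi_N$, and put $K_i'=K_i$ for $i\leq n$. We drive the chain by the following independent \emph{inputs} at each step, none of which depends on $X_0$:
\begin{itemize}
\item the type of move and, for an exchange, the pair (together called the \emph{schedule});
\item a uniform variable $V$, which decides acceptance of an exchange;
\item an $\epsilon$-coin, which decides whether a mutation refreshes level $N$, and a draw $Y\sim\pi_N$ for that purpose;
\item random maps that realize $K_1',\dots,K_N'$.
\end{itemize}
In this appendix, particles are born and destroyed only when level $N$ is refreshed.

Group the steps into consecutive triples. A triple is a \emph{candidate} if its schedule is a mutation, a proposal $(i,N)$ for some $i$, and a mutation. This has probability $1/(4N)$. A candidate is \emph{forced} if both mutations refresh level $N$ and $V\leq w_i(Y)/\varrho$, where $Y$ is the first draw. Given the schedule, this has probability $1/r$, whatever $i$ is.

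In a forced triple the exchange is accepted, because its ratio is $w_i(Y)/w_i(x_i)\geq w_i(Y)/\varrho$. The particle that was at level $i$ is then destroyed. Conditionally on forcing and on $i$, its replacement $Y$ has law $\pi_i$.

\begin{proof}[Proof of Proposition \ref{entropy}]
Let $\widehat K=K_1\otimes\cdots\otimes K_n\otimes\pi_N$, and let $\Pi_i$ redraw coordinate $i$ from $\pi_i$. By the above,
\[
P^3=\frac1{4Nr}\cdot\frac1n\sum_{i=1}^n\widehat K\Pi_i\widehat K+\Big(1-\frac1{4Nr}\Big)P',
\]
where $P'$ is a Markov kernel, which must preserve $\pi^*$.

Let $\nu'=\nu\widehat K$, whose last coordinate is independent of the others and has law $\pi_N$. We may assume $H(\nu)<\infty$. The difference $H(\nu')-H(\nu'\Pi_i)$ is the conditional relative entropy of coordinate $i$ given all the others. By convexity it is at least the conditional relative entropy given coordinates $1,\dots,i-1$. Summing with the chain rule gives Han's inequality,
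\[
\frac1n\sum_{i=1}^nH(\nu'\Pi_i)\leq\Big(1-\frac1n\Big)H(\nu').
\]
Since $H$ is convex and does not increase under kernels that preserve $\pi^*$, we obtain $H(\nu P^3)\leq\{1-1/(4N^2r)\}H(\nu)$. Iterating proves the result.
\end{proof}

Both theorems follow from the next lemma. Each time the initial particles have all been replaced, we assign a mark that measures the remaining distance from equilibrium. Entropy decay forces large marks to decrease. But all marks are dominated by one finite measure, so a long decreasing run is unlikely.

\begin{lem}\label{descent}
Assume (A), and let $L$ be a positive multiple of 3. Let an event $\mathcal G$ and a mark $Z\geq0$ be determined by $X_0$ and the inputs of the first $L$ steps. Suppose that there are numbers $p\in(0,1]$ and $\kappa,M,z_1\geq1$, a measure $\xi$ of mass $M$, and a measurable $G:E^N\to[0,\infty)$ such that, for all $x\in E^N$ and $z\geq z_1$:
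\begin{enumerate}
\item[(a)] $\Prb_x(\mathcal G)\geq p$;
\item[(b)] $\Prb_x(Z\in\cdot\mid\mathcal G)\leq\xi$;
\item[(c)] $\Prb_x(\mathcal G,\,Z\leq z,\,X_L\in\cdot)$ is at most $e^{\kappa z}\pi^*$ plus a measure of mass at most $1/z$;
\item[(d)] $Z\leq\max_{1\leq t\leq L}G(X_t)$, and $\pi^*(G\geq z)\leq e^{-z/2}$.
\end{enumerate}
Then $\tmix\leq CM(L/p+N^2r\log\Gamma)$, where $\Gamma=\kappa MLNrz_1/p$.
\end{lem}

\begin{proof}
For an absolute constant $C_2$, put
\begin{gather*}
h=\lceil C_2N^2r(\log\Gamma)/L\rceil,\qquad J=\lceil6M\rceil,\\
S=\lceil64J(h+1/p)\rceil,\qquad z_0=\max\{z_1,1024S^2L\}.
\end{gather*}
By Proposition \ref{entropy}, any run of at least $hL$ steps multiplies $H$ by at most $\delta=\Gamma^{-C_2/12}$. Since $\Gamma\geq9$ and $\kappa z_0\leq CC_2^2\Gamma^C$, we can fix $C_2$ so that $\kappa z_0\delta\leq1/100$.

Split time into blocks of length $L$. Call block $b$ \emph{good} if $\mathcal G$ occurs in it, and let $Z_b$ be its mark. Let $b_1$ be the first good block, and $b_{j+1}$ the first good block with index greater than $b_j+h$. We exclude three events, each of probability at most $1/64$.

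First, (a) shows that $b_J$ has mean at most $J(h+1/p)$. So $\Prb(b_J>S)\leq1/64$.

Secondly, (b) and the Markov property show that the law of $(Z_{b_1},\dots,Z_{b_J})$ is at most $\xi^{\otimes J}$. By the symmetry of this product measure,
\[
\Prb(Z_{b_1}>\dots>Z_{b_J})\leq M^J/J!\leq(e/6)^J\leq1/64.
\]

Thirdly, for $z\geq z_0$ let $\sigma_z=\Prb_x(\mathcal G,\,z\leq Z<2z,\,X_L\in\cdot)$, with total mass $|\sigma_z|$. By (c), removing mass at most $1/z$ from $\sigma_z$ leaves a measure bounded by $e^{2\kappa z}\pi^*$. Either this measure has mass below $1/z$, or its normalization has relative entropy at most $3\kappa z$. The standard inequality
\[
\nu(A)\leq\frac{H(\nu)+\log2}{\log\{1/\pi^*(A)\}}
\]
and (d) now give
\[
\sigma_zP^t(G\geq z)\leq6\kappa\delta|\sigma_z|+4/z\qquad(t\geq hL).
\]
Summing over $z=z_0,2z_0,4z_0,\dots$, we find for each $b$ and each $t\geq(b+h)L$ that
\[
\Prb\{b\text{ is good and }G(X_t)\geq Z_b\geq z_0\}\leq6\kappa\delta+8/z_0.
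\]
The union of these events over $b\leq S$ and $t\leq SL$ has probability at most $9S^2L/z_0\leq1/64$.

Outside the three events, some good block $b\leq S$ has $Z_b<z_0$. Otherwise (d) would give $Z_{b_{j+1}}<Z_{b_j}$ for all $j<J$, which has been excluded.

Now apply (c) with $z=z_0$ to each of the $S$ blocks, and use the invariance of $\pi^*$. The law of $X_{SL}$ has a component that is bounded by $Se^{\kappa z_0}\pi^*$ and has mass at least $61/64-S/z_0\geq15/16$. Its normalization has relative entropy at most $2\kappa z_0$, and at most $1/50$ after a further $hL$ steps. By Pinsker's inequality, the distance to $\pi^*$ at time $(S+h)L$ is at most $1/16+1/10<1/4$. This time satisfies the stated bound.
\end{proof}

To check (c) we use the following observation. The \emph{history} of $L$ steps records the schedule, which mutations refreshed level $N$, and which exchanges were accepted. There are at most $N^{2L}$ histories. On the event that a given history occurs, $X_L$ equals the result of carrying out that history without any acceptance tests. In that calculation, different particles use disjoint sets of independent draws and maps. Hence, if the history destroys all the initial particles,
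\begin{equation}\label{blind}
\Prb_x(\text{this history occurs},\ X_L\in\cdot)\leq\nu_1\otimes\cdots\otimes\nu_N,
\end{equation}
where each $\nu_i$ has the form $\pi_NK'_{j_1}\cdots K'_{j_s}$ with $s\leq L$, and depends only on the history.

\begin{proof}[Proof of Theorem \ref{upper}]
Take $L=24N^2$. Let $\mathcal F$ be the event that the first $n$ candidates in the infinite sequence of triples are forced. It has probability $r^{-n}$ and is independent of the schedule. Conditionally on $\mathcal F$, the inputs can still be generated one triple at a time: draw the schedule from its usual law, independently of the past, and then draw the other inputs, conditioned on forcing where required.

Let $\mathcal G$ be the event that $\mathcal F$ occurs and, within the first $L$ steps,
\begin{itemize}
\item there are at least $n$ candidates;
\item all the initial particles are destroyed;
\item no newly born particle takes part in more than $123N$ exchange proposals.
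\end{itemize}
This event is determined by the first $L$ steps.

\emph{Condition (a).} We work conditionally on $\mathcal F$. The number of candidates among the $8N^2$ triples is binomial with mean $2N$. By Chebyshev's inequality it is at least $n$ with probability at least $3/4$.

Given which triples are candidates, each candidate selects its level $i$ uniformly and independently of the past. If $j$ initial particles survive the first mutation of a forced triple, then they all lie below level $N$, and the triple destroys one of them with probability $j/n$. By induction, at most $n-l$ initial particles survive the $l$th forced triple with probability at least $\prod_{j=n-l+1}^n(j/n)$. So the $n$ forced triples leave none with probability at least $n!/n^n\geq e^{-n}$.

A living particle takes part in a proposal during the next triple only if its present level is proposed in that triple. This has conditional probability at most $3/N$. For a particle born at a given step, let $Q$ count the later triples of the block in which it takes part. Then $2^Q$ has mean at most $(1+3/N)^{8N^2}\leq e^{24N}$. The probability that some particle has $Q\geq41N$ is therefore at most
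\[
Le^{24N}2^{-41N}\leq e^{-n}/4.
\]
Otherwise each new particle takes part in at most $123N$ proposals. Thus $\Prb_x(\mathcal G\mid\mathcal F)\geq e^{-n}/2$, and (a) holds with $p=(er)^{-n}/2$.

\emph{Conditions (c) and (d).} Let $\mu$ be the sum of the measures $\pi_NK'_{j_1}\cdots K'_{j_s}$ over all words $(j_1,\dots,j_s)$ with $0\leq s\leq L$. Its mass is at most $N^{L+1}$. The targets are mutually absolutely continuous and $K_j'$ preserves $\pi_j$, so $\mu$ has a finite density $g_i$ with respect to $\pi_i$. Put
\[
G(y)=\max_{i\leq N}\log^+g_i(y_i),\qquad Z=G(X_L).
\]
By (\ref{blind}), $\Prb_x(\mathcal G,X_L\in\cdot)\leq N^{2L}\mu^{\otimes N}$. On $\{G\leq z\}$ the right side is at most $N^{2L}e^{Nz}\pi^*$. By Markov's inequality, $\pi^*(G\geq z)\leq N^{L+2}e^{-z}$. So (c) and (d) hold with $\kappa=2N$ and $z_1=4L\log N$.

\emph{Condition (b).} For a level $i$ and a string $v\in\{0,1\}^{123N}$, define a random point $\psi_{i,v}$ as follows. Start from level $i$ at time $L$ and move backwards through the schedule. At each proposal involving the current level, read the next bit of $v$ to decide whether to switch to the other level. Stop on meeting a refresh while at level $N$. Then carry the value drawn there forwards along this path, using the random maps. If the bits or the steps run out first, let $\psi_{i,v}$ be a fixed point of $E$.

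The points $\psi_{i,v}$ depend on the inputs but not on $x$. On $\mathcal G$, each $X_{L,i}$ equals $\psi_{i,v}$ for some $v$. Therefore
\[
\Prb_x(Z\in\cdot\mid\mathcal G)\leq\xi:=2e^n\sum_{i,v}\Prb\{\log^+g_i(\psi_{i,v})\in\cdot\mid\mathcal F\},
\]
and $\xi$ has mass $M=2e^nN2^{123N}$.

Lemma \ref{descent} gives $\tmix\leq C^N\{r^n+r\log(er)\}$. Since $n\geq2$, this is at most $(Cr)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ladder}]
By (A), $\pi$ is bounded. Put $W=(\zeta_n-\zeta_N)\log\{(\sup\pi)/\pi\}\geq0$. For $i\leq n$ we have $w_i=\varrho_ie^{-a_iW}$, with $1\leq a_i\leq R$ and $1\leq\varrho_i=\sup w_i\leq\varrho$. Hence
\begin{equation}\label{sandwich}
e^{-RW}\leq w_i\leq\varrho e^{-W}\qquad(i\leq n).
\end{equation}

Take $L=3\lceil4N^2\varrho\log(2N)\rceil$ and $z_1=8L\log N$. Let $\mathcal G$ be the event that all the initial particles are destroyed within $L$ steps. Each triple destroys a given particle with conditional probability at least $1/(4N^2\varrho)$. So (a) holds with $p=1/2$.

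Consider the particles that are born within the $L$ steps and reach a level below $N$ within them. Let $Z$ be the largest value of $W$ at birth among these particles, with $Z=0$ if there are none. Then $Z$ is zero or the value of $W$ at one of the $L$ draws. So (b) holds with $\xi=2\{\delta_0+L\pi_N(W\in\cdot)\}$, where $\delta_0$ is the point mass at zero, and $M=2(L+1)$.

Put $G(y)=\max_{i\leq n}W(y_i)$. Because $\epsilon=1$, a particle first leaves level $N$ with its state at birth, so $Z\leq\max_tG(X_t)$. By (\ref{sandwich}), $\pi^*(G\geq z)\leq N\varrho e^{-z}$. This gives (d).

For (c), fix $z\geq z_1$ and a history that destroys all the initial particles. On $\{Z\leq z\}$, the argument for (\ref{blind}) gives a product bound in which each factor has the form
\[
(1_{\{W\leq z\}}\pi_N)K_{j_1}\cdots K_{j_s},\qquad j_1,\dots,j_s\leq n,\quad s\leq L,
\]
except that the last factor may be $\pi_N$ itself.

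Call a measure \emph{$y$-bounded} if it is at most $e^y1_{\{W\leq y\}}\pi_N$. By (\ref{sandwich}), such a measure $\nu$ is at most $e^{(R+1)y}\pi_j$ for every $j$. If also $y\geq\log\varrho$ and $j\leq n$, then
\[
\nu K_j\leq e^{(R+1)y}\pi_j\leq e^{(R+2)y}e^{-W}\pi_N.
\]
So $\nu K_j$ is the sum of an $(R+3)y$-bounded measure and a measure of mass at most $e^{-y}$.

By induction, the $i$th factor is the sum of a measure bounded by $\exp\{(R+3)^{L+1}z\}\pi_i$ and a measure of mass at most $Le^{-z}$. Each factor has total mass at most one. Multiplying the factors and summing over histories proves (c) with $\kappa=2N(R+3)^{L+1}$, because $N^{2L+1}Le^{-z}\leq1/z$ for $z\geq z_1$.

In Lemma \ref{descent} we now have $r=\varrho$ and $\log\Gamma\leq CL\log(2R)$. Hence $\tmix\leq CN^2\varrho L^2\log(2R)$, which is the stated bound.
\end{proof}

\bigskip
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}}
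\item {\sc Aharonov}, D., {\sc Ben-Or}, M., {\sc Impagliazzo}, R. \& {\sc Nisan}, N.~(1996). Limitations of noisy reversible computation. arXiv:quant-ph/9611028.
\item {\sc Angluin}, D., {\sc Aspnes}, J., {\sc Diamadi}, Z., {\sc Fischer}, M. J. \& {\sc Peralta}, R.~(2006). Computation in networks of passively mobile finite-state sensors. {\it Distrib. Comput.} {\bf 18}, 235--53.
\item {\sc Bennett}, C. H.~(1982). The thermodynamics of computation: a review. {\it Int. J. Theor. Phys.} {\bf 21}, 905--40.
\item {\sc Bhatnagar}, N. \& {\sc Randall}, D.~(2004). Torpid mixing of simulated tempering on the Potts model. In {\it Proc. 15th ACM--SIAM Symp. Discrete Algorithms}, 478--87.
\item {\sc Geyer}, C. J.~(1991). Markov chain Monte Carlo maximum likelihood. In {\it Computing Science and Statistics: Proc. 23rd Symp. Interface}, 156--63.
\item {\sc Holroyd}, A. E.~(2011). Some circumstances where extra updates can delay mixing. arXiv:1101.4690.
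\item {\sc Jasra}, A., {\sc Stephens}, D. A. \& {\sc Holmes}, C. C.~(2007). Population-based reversible jump Markov chain Monte Carlo. {\it Biometrika} {\bf 94}, 787--807. arXiv:0711.0186.
\item {\sc Lee}, H. \& {\sc Shen}, Z.~(2023). Improved bound for mixing time of parallel tempering. arXiv:2304.01303.
\item {\sc Madras}, N. \& {\sc Zheng}, Z.~(2003). On the swapping algorithm. {\it Random Struct. Algor.} {\bf 22}, 66--97.
\item {\sc Rudzis}, P.~(2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.
\item {\sc Surjanovic}, N., {\sc Syed}, S., {\sc Bouchard-C\^ot\'e}, A. \& {\sc Campbell}, T.~(2024). Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384.
\item {\sc Woodard}, D. B., {\sc Schmidler}, S. C. \& {\sc Huber}, M.~(2009a). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. {\it Ann. Appl. Prob.} {\bf 19}, 617--40.
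\item {\sc Woodard}, D. B., {\sc Schmidler}, S. C. \& {\sc Huber}, M.~(2009b). Sufficient conditions for torpid mixing of parallel and simulated tempering. {\it Electron. J. Prob.} {\bf 14}, 780--804.
\end{list}

\end{document}
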